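# Action-Only Guidance of Stochastic Diffusion Planners Has Critical Hölder Exponent 1/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion planners denoise an action together with an imagined future, following the gradient of a learned critic. Recent work in Offline Inverse Reinforcement Learning (IRL) guides the action alone and assumes only that the critic's values are accurate. We determine the Hölder accuracy that this design needs, for continuous-time stochastic samplers with Lipschitz drift in a fixed dimension. If the guidance error is small in a Hölder norm of exponent above $1/3$, the plan moves by at most a constant times that norm, however large the gradient error is. At exponent $1/3$ this fails whenever a guided and an unguided coordinate are denoised simultaneously. On a scalar Gaussian task we classify the piecewise smooth noise schedules. Value accuracy suffices exactly when action and state are denoised at separate times or receive equal guidance weights. Otherwise, an arbitrarily small error that preserves every expected action value can shift the action by any amount.

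## 1 Introduction

Offline IRL recovers a reward, and with it a critic, from a fixed set of demonstrations. Diffusion planners use such a critic at execution time: they denoise a trajectory while pushing it along the critic's gradient [2, 3]. Under stochastic dynamics, pushing the future states amounts to choosing one's own luck [4]. The planner of Zhao et al. [1] does not push them. It denoises actions and states together and applies the gradient to the current action only.

How accurate the critic must be for this design has remained open. Theorem B.1 of [1] assumes uniformly accurate planning values. Its proof replaces the sampler by an exponential tilt of the base policy, so the error of the gradient never enters. Analyses of the sampler itself assume accurate gradients [5], or derive them from bounds on second derivatives [6]. IRL supplies neither. The general theory of singular drifts reaches errors with more than half a derivative [7], and goes further only with extra information about the drift [8, 9]. Appendix A reviews this literature.

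We show that the threshold is one third of a derivative. Consider a ripple in the critic with height $\varepsilon$ and wavelength $\ell$. Its gradient has size $\varepsilon/\ell$ but averages to zero. A general oscillating force of this size leaves a mean drift of order $\varepsilon^2/\ell$. We prove that this term cancels when all coordinates are guided by one critic, whatever their weights. The next term, of order $\varepsilon^3/\ell$, can survive when the weights differ. The unguided state keeps reshaping the landscape seen by the action, and together they form a Brownian ratchet [10]. The critical height is therefore $\ell^{1/3}$.

For continuous-time stochastic planners with Lipschitz drift, we make three contributions. (1) We prove stability under guidance errors of Hölder exponent above $1/3$, with constants that depend on the dimension but not on the error's derivatives. (Sec. 3.1) (2) We prove instability at exponent $1/3$ for every such planner that simultaneously denoises two unequally guided coordinates. (Sec. 3.2) (3) On a scalar Gaussian task, we identify the schedules for which value accuracy suffices and give a repair for action-only guidance. (Sec. 4)

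## 2 Preliminary

For a Markov Decision Process with discount $\gamma$, let $J(\pi)$ be the return of a policy and $Q^\pi$ its action value. For $\alpha\in(0,1)$, set

$$\|f\|_{C^\alpha}=\sup|f|+\sup_{x\ne x'}\frac{|f(x)-f(x')|}{|x-x'|^\alpha}.$$

For a function of $(t,z)$, the quotient is taken in both variables. We call it *smooth* if it and all its $z$-derivatives are bounded and jointly continuous. For a process on $[0,T]$, write $\|Z\|_*=(\mathbb E\sup_t|Z_t|^2)^{1/2}$.

### 2.1 Guided joint denoising

Fix the current environment state. Let $Z_t\in\mathbb R^n$ collect the noisy actions and future states, with $t$ running from high noise to low noise. Let $m_t(Z_t)$ be the estimate of the clean trajectory. Given a learned critic $\hat g$, the planner solves

$$\mathrm dZ_t=\big[f_t(Z_t)+D_tK\nabla(\hat g\circ m_t)(Z_t)\big]\mathrm dt+\sqrt{2D_t}\,\mathrm dB_t. \tag{1}$$

Here $f_t$ is the drift given by the policy and dynamics models. The noise schedule sets the denoising speeds $D_t=\operatorname{diag}(d_1(t),\dots,d_n(t))$, and $K=\operatorname{diag}(\kappa_1,\dots,\kappa_n)$ holds the guidance weights. Trajectory guidance [2] uses equal weights. *Action-only guidance* gives weight zero to everything except the current action, and is the stochastic counterpart of the ODE sampler in [1].

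Let $g$ be the exact critic and $e=\hat g-g$ the *critic error*. Define the ideal drift $b_t=f_t+D_tK\nabla(g\circ m_t)$ and the *guidance error* $\delta_t=e\circ m_t$. Then Eq. 1 reads

$$\mathrm dZ^\delta_t=\big[b_t+D_tK\nabla\delta_t\big](Z^\delta_t)\,\mathrm dt+\sqrt{2D_t}\,\mathrm dB_t. \tag{2}$$

We study Eq. 2 for general smooth $\delta$. The ideal planner is $Z^0$. All processes share the same initial value and Brownian motion.

### 2.2 Value-neutral errors

An error $e(a,s')$ is *value-neutral* if $\mathbb E[e(a,s')\mid a]=0$ for every action. Such a term redistributes reward among next states and changes no expected value. Demonstrations from an optimal or soft-optimal expert therefore cannot reveal it [11].

## 3 Method

Both directions use a change of variables that absorbs the oscillating force $D_tK\nabla\delta_t$. Above exponent $1/3$, it absorbs the force up to a small remainder. At exponent $1/3$, it leaves a drift that we compute explicitly.

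### 3.1 Stability above exponent 1/3

**Assumption 3.1.** The interval $[0,T]$ is divided into finitely many *stages*, and the following hold for some $L\ge1$.

(i) On each stage, each coordinate is either *frozen*, with $d_i=0$, or *active*, with $d_i\in C^1$, $L^{-1}\le d_i\le L$ and $|\dot d_i|\le L$.

(ii) The drift $b_t$ is $L$-Lipschitz in $z$, satisfies $|b_t(0)|\le L$, and vanishes in frozen components.

(iii) $0\le\kappa_i\le L$ and $\mathbb E|Z_0|^2\le L^2$.

Within a stage we treat frozen coordinates as parameters and write $\mathcal L_t=\sum_id_i(t)\partial_i^2$. In this subsection, $C$ and $\eta_0>0$ depend only on $n,\alpha,L,T$ and the number of stages.

**Lemma 3.2.** *Under Assumption 3.1, let $\alpha\in(1/3,1/2)$ and let $\delta$ be smooth with $\eta:=\|\delta\|_{C^\alpha}\le\eta_0$. Put $c=D_tK\nabla\delta_t$. On each stage there is a $C^{1,2}$ vector field $\chi$ with*

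$$\partial_t\chi+\mathcal L_t\chi+(c\cdot\nabla)\chi+c=\chi,\qquad |\chi|+|\nabla\chi|\le C\eta. \tag{3}$$

Appendix B.2 contains the proof. The map $z\mapsto z+\chi$ removes $c$ from the equation while staying close to the identity, which gives our first main result.

**Theorem 3.3.** *Under Assumption 3.1, for every $\alpha\in(1/3,1)$ and every smooth $\delta$ with $\|\delta\|_{C^\alpha}\le\eta_0$,*

$$\|Z^\delta-Z^0\|_*\le C\|\delta\|_{C^\alpha}. \tag{4}$$

The bound transfers to the executed policy.

**Corollary 3.4.** *Suppose that Assumption 3.1 holds uniformly over environment states, $m$ is $L$-Lipschitz in $(t,z)$, and the executed action is a block of $m_T(Z_T)$. Let $\hat\pi$ and $\pi$ be the policies guided by $\hat g$ and $g$. Suppose that rewards are bounded and $Q^\pi$ is $L_Q$-Lipschitz in the action. If $\alpha>1/3$, and at every state $e\circ m$ is smooth with $\|e\|_{C^\alpha}\le\eta\le\eta_0$, then*

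$$|J(\hat\pi)-J(\pi)|\le\frac{CL_Q\,\eta}{1-\gamma}.$$

*If $|e|\le\varepsilon$ and $e$ is $G$-Lipschitz with $G\ge\varepsilon$, then $\|e\|_{C^\alpha}\le3\varepsilon^{1-\alpha}G^\alpha$.*

Both statements are proved in Appendix B.3. In particular, as $\varepsilon\to0$, the gradient error may grow like $\varepsilon^{-p}$ for any $p<2$ while the loss in return tends to zero.

### 3.2 Instability at exponent 1/3

Single out coordinates 1 and 2, for instance one from the action and one from a future state. On stages where both are active, define

$$v_t=\frac{9(\kappa_1-\kappa_2)\,d_1d_2}{(d_1+d_2)(d_1+4d_2)(4d_1+d_2)}\,\big(\kappa_1^2d_1^2,\,-\kappa_2^2d_2^2,\,0,\dots,0\big). \tag{5}$$

Set $v_t=0$ on the other stages. For a smooth function $\varphi(z)$, an integer $N\ge1$ and $\ell\in(0,1]$, let

$$W(z,x)=\varphi(z)\sin(x_1+x_2)+\sin(x_1-2x_2)+\sin(x_2-2x_1),$$

$$\delta^\ell(z)=(\ell/N)^{1/3}\,W\big(z,(z_1,z_2)/\ell\big). \tag{6}$$

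**Lemma 3.5.** *Under Assumption 3.1, as $\ell\to0$, the process $Z^{\delta^\ell}$ converges in $\|\cdot\|_*$ to the solution of E.q. 2 with no guidance error and drift $b+\varphi v/N$.*

The proof is in Appendix B.4. Superposing $N$ widely separated scales adds up their drifts, while the $C^{1/3}$ norm stays of order $N^{-1/3}$. This gives our second main result.

**Theorem 3.6.** *Under Assumption 3.1, let $\varphi$ be smooth, and let $\bar Z$ solve Eq. 2 with no guidance error and drift $b+\varphi v$. For every $\eta>0$ there is a smooth, time-independent $\delta$ such that*

$$\|\delta\|_{C^{1/3}}\le\eta\qquad\text{and}\qquad\|Z^\delta-\bar Z\|_*\le\eta.$$

*Consequently, if $\kappa_1\ne\kappa_2$ and both coordinates are active on some stage, then $\delta\mapsto Z^\delta$ is discontinuous at $0$ in $C^\alpha$ for every $\alpha\le1/3$.*

Appendix B.5 gives the proof. Under action-only guidance, $\kappa_2=0$ and the extra drift acts on the action alone. Its profile $\varphi$ is arbitrary and may depend on the imagined future.

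Lemma 3.5 with $N=1$ and $\varphi=1$ also shows that the range $p<2$ above cannot be extended. That ripple has height of order $\varepsilon=\ell^{1/3}$ and gradient of order $\varepsilon^{-2}$, yet its effect persists.

## 4 A solvable task

We now realize the instability as a value-neutral critic error. The base policy is $a\sim\mathcal N(0,1)$, the next state is an independent $y\sim\mathcal N(0,1)$, and the exact critic is $g(a,y)=a$. Both denoisers are exact. The weights are $\kappa_1>0$ and $\kappa_2\ge0$.

For a noisy action $x=a+\sigma\xi$, the clean estimate is $A=\tau x$ with $\tau=(1+\sigma^2)^{-1}$. Itô's formula turns the reverse SDE into $\mathrm dA=\sqrt{\dot\tau}\,\mathrm dB$. We therefore take the clean estimates $(A,Y)$ as coordinates, so that $m$ is the identity and Eq. 1 becomes

$$\mathrm dA=\kappa_1d_1\,\partial_a\hat g\,\mathrm dt+\sqrt{2d_1}\,\mathrm dB^1,\qquad \mathrm dY=\kappa_2d_2\,\partial_y\hat g\,\mathrm dt+\sqrt{2d_2}\,\mathrm dB^2. \tag{7}$$

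Here $d_i=\dot\tau_i/2$ satisfies Assumption 3.1(i), and $0<\tau_i\le1$. The initial values are independent centered Gaussians with variances $\tau_i(0)$. A schedule *overlaps* if both coordinates are active on some stage, as they are in [1].

### 4.1 Classification of schedules

**Theorem 4.1.** *Consider Eq. 7 with $\hat g=g+e$ and $e$ smooth.*

*(i) If $\kappa_1=\kappa_2$ or the schedule does not overlap, the law of $(A_T,Y_T)$ is within total variation distance $C\sup|e|$ of the ideal law. The constant depends only on the weights and the schedule.*

*(ii) Otherwise, for every $u\in\mathbb R$ and $\eta>0$, there is a value-neutral $e$ such that*

$$\|e\|_{C^{1/3}}\le\eta\qquad\text{and}\qquad\mathbb E|A_T-A^0_T-u|^2\le\eta^2.$$

The proof is in Appendix B.6. In case (ii), every planning value $\mathbb E_y\hat g(a,y)$ is exact, yet the expected return can be arbitrarily far below that of the unguided policy. So no improvement guarantee based only on planning values and $\sup|e|$ can hold for this sampler.

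Taking $\kappa_2>0$ has its own cost, since it changes the law of the imagined state even for an exact critic such as $g=y$. On this task, Eq. 7 therefore cannot combine overlapping denoising, unguided states and robustness to value error.

### 4.2 A repair

All three properties can be obtained by changing where the critic is evaluated. Replace its value at the clean state estimate by its posterior average,

$$\hat g_t(a,y)=\mathbb E_{\xi\sim\mathcal N(0,1)}\,\hat g\big(a,\;y+\sqrt{1-\tau_2(t)}\,\xi\big).$$

Averaging of this kind is used in loss-guided diffusion [12].

**Proposition 4.2.** *Let $\kappa_2=0$, and suppose that $\tau_2\le1-\varsigma$ for some $\varsigma>0$ whenever the action is active. Then the conclusion of Theorem 4.1(i) holds for guidance by $\hat g_t$, even under overlap, with $C$ depending also on $\varsigma$.*

This is also proved in Appendix B.6. Keeping the future noisy, as in [1], thus protects the action on this task once the remaining noise is averaged over.

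## 5 Conclusion

For continuous-time stochastic planners with Lipschitz drift, simultaneous denoising under action-only guidance is stable exactly above Hölder exponent $1/3$. At that exponent, errors invisible in demonstrations can take control of the action.

Our results compare learned and exact critics. They do not show that guidance by an exact critic is optimal. The constant in Theorem 3.3 depends on the dimension and can grow exponentially with $LT$. The counterexamples are worst-case, and the classification and repair are proved only for the Gaussian task. Samplers with finitely many steps and ODE samplers are not treated.

## References

[1] H. Zhao, J. Yin, K. Yan, Q. Wei, and J. Zhang. Offline inverse reinforcement learning with unified diffusion planning. *NeurIPS*, 2026.

[2] M. Janner, Y. Du, J. Tenenbaum, and S. Levine. Planning with diffusion for flexible behavior synthesis. *ICML*, 2022.

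[3] B. Chen, D. Martí Monsó, Y. Du, M. Simchowitz, R. Tedrake, and V. Sitzmann. Diffusion forcing: Next-token prediction meets full-sequence diffusion. *NeurIPS*, 2024.

[4] S. Levine. Reinforcement learning and control as probabilistic inference: Tutorial and review. arXiv:1805.00909, 2018.

[5] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.

[6] S. Sahu, A. Banerjee, and Y. Wu. Provably reliable classifier guidance via cross-entropy control. arXiv:2601.21200, 2026.

[7] F. Flandoli, E. Issoglio, and F. Russo. Multidimensional stochastic differential equations with distributional drift. *Trans. Amer. Math. Soc.*, 369, 2017.

[8] F. Delarue and R. Diel. Rough paths and 1d SDE with a time dependent distributional drift. *Probab. Theory Related Fields*, 165, 2016.

[9] G. Cannizzaro and K. Chouk. Multidimensional SDEs with singular drift and universal construction of the polymer measure with white noise potential. *Ann. Probab.*, 46, 2018.

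[10] P. Reimann. Brownian motors: Noisy transport far from equilibrium. *Phys. Rep.*, 361, 2002.

[11] J. Skalse, M. Farrugia-Roberts, S. Russell, A. Abate, and A. Gleave. Invariance in policy optimisation and partial identifiability in reward learning. *ICML*, 2023.

[12] J. Song et al. Loss-guided diffusion models for plug-and-play controllable generation. *ICML*, 2023.

[13] N. B. Khelifa, R. E. Turner, and R. Venkataramanan. Diffusion models observe only gradients. arXiv:2606.06179, 2026.

[14] D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.

[15] A. K. Zvonkin. A transformation of the phase space of a diffusion process that removes the drift. *Math. USSR-Sb.*, 22, 1974.

[16] L. Galeati and C. Ling. Stability estimates for singular SDEs and applications. arXiv:2208.03670, 2022.

[17] M. Gubinelli, P. Imkeller, and N. Perkowski. Paracontrolled distributions and singular PDEs. *Forum Math. Pi*, 3, 2015.

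[18] D. W. Stroock. Diffusion semigroups corresponding to uniformly elliptic divergence form operators. *Séminaire de Probabilités XXII*, 1988.

[19] P. Constantin, W. E, and E. Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Comm. Math. Phys.*, 165, 1994.

[20] H. Bahouri, J.-Y. Chemin, and R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, 2011.

[21] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

## A Related work.

**Inexact guidance.** Girsanov's theorem bounds sampling error by gradient error [5]. Sahu et al. [6] show that oscillating classifiers can have accurate values and inaccurate gradients, and recover gradient accuracy under derivative bounds. Khelifa et al. [13] show that score error can be large without affecting the output, using a Helmholtz decomposition. Rohatgi et al. [14] obtain robustness to value error in autoregressive generation by changing the sampler. We keep the sampler fixed and allow large errors in a *partial* gradient, which is generally not a gradient on the joint space.

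**Singular drifts.** Removing a drift by a change of variables is due to Zvonkin [15]. Galeati and Ling [16] prove stability in negative Sobolev norms, with constants that depend on Lebesgue norms of the drifts. Without such bounds, the classical theory covers drifts of regularity above $-1/2$ [7], corresponding to $\alpha>1/2$. The works [8, 9] reach $-2/3$ when a quadratic expression in the drift is supplied as additional data. Steps 2 and 3 of Appendix B.2 follow the paracontrolled method of [9, 17]. Our addition is Step 1, which controls that expression for every drift of the form $D_tK\nabla\delta_t$.

**Reversible diffusions and ratchets.** Full gradient perturbations can be treated by energy methods without derivative bounds [18], and Theorem 4.1(i) adapts that idea. Directed motion in fluctuating potentials is well known in physics [10]. We use it to obtain a drift of known sign for every overlapping schedule and to reach the endpoint exponent. A cubic term also produces the exponent $1/3$ in Onsager's problem [19].

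## B Theoretic proofs.

### B.1 A comparison lemma

**Lemma B.1.** *Under Assumption 3.1, let $w$ be another drift satisfying (ii), and let $c$ be a smooth drift with zero frozen components. Suppose that each stage has a $C^{1,2}$ field $\chi$, with zero frozen components, such that*

$$|\chi|,\quad|\nabla\chi|,\quad|\partial_t\chi+\mathcal L_t\chi+(c\cdot\nabla)\chi+c-w|\ \le\ \zeta\le1.$$

*Let $Z$ and $\bar Z$ have noise $\sqrt{2D_t}\,\mathrm dB$ and drifts $b+c$ and $b+w$. Then $\|Z-\bar Z\|_*\le C\zeta$, with $C$ independent of $c$.*

*Proof.* On a stage, put $R=Z+\chi(Z)-\bar Z$. By Itô's formula,

$$\mathrm dR=\big[(b+w)(Z)-(b+w)(\bar Z)+(b\cdot\nabla)\chi(Z)+r_t\big]\mathrm dt+\nabla\chi\sqrt{2D_t}\,\mathrm dB,$$

where $|r_t|\le\zeta$. Since $|Z-\bar Z|\le|R|+\zeta$, the drift is at most $C|R|+C\zeta(1+|\bar Z|)$. The martingale has quadratic variation at most $C\zeta^2$, and $\|\bar Z\|_*\le C$.

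The inequalities of Doob and Grönwall bound the $L^2$ norm of $\sup|Z-\bar Z|$ on the stage by $C\zeta$ plus $C$ times the initial discrepancy. Induction over the stages concludes. □

### B.2 Proof of Lemma 3.2

**Tools.** Let $\Delta_j$, $j\ge-1$, be the Littlewood–Paley blocks in the active variables. Put $\|f\|_\beta=\sup_{t,j}2^{j\beta}\|\Delta_jf_t\|_\infty$. For $0<\beta<1$, this is equivalent to the spatial Hölder norm. With $f_{<j}=\sum_{j'\le j-2}\Delta_{j'}f$, define

$$f\prec g=\sum_jf_{<j}\,\Delta_jg,\qquad f\odot g=\sum_{|j-j'|\le1}\Delta_jf\,\Delta_{j'}g.$$

Then $fg=f\prec g+g\prec f+f\odot g$. We use the following facts from [20, Ch. 2] and [17, Sec. 2].

**(a)** Suppose $\|f_j\|_\infty\le2^{-j\beta}$ and $f_j$ has spectrum in $2^j$ times a fixed annulus. Then $\|\sum_jf_j\|_\beta\lesssim1$. If $\beta>0$, a ball may replace the annulus.

**(b)** $\|f\prec g\|_\beta\lesssim\|f\|_\infty\|g\|_\beta$. If $\beta_1<0$, then $\|f\prec g\|_{\beta_1+\beta_2}\lesssim\|f\|_{\beta_1}\|g\|_{\beta_2}$.

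**(c)** If $\beta_1+\beta_2>0$, then $\|f\odot g\|_{\beta_1+\beta_2}\lesssim\|f\|_{\beta_1}\|g\|_{\beta_2}$.

**(d)** If $0<\beta_1<1$ and $\beta_2+\beta_3<0<\beta_1+\beta_2+\beta_3$, then

$$\|(f\prec g)\odot h-f\,(g\odot h)\|_{\beta_1+\beta_2+\beta_3}\lesssim\|f\|_{\beta_1}\|g\|_{\beta_2}\|h\|_{\beta_3}.$$

Extend $D$ and $\delta$ past the end of the stage by their final values. Define

$$P_{t,r}=\exp\int_t^r(\mathcal L_{r'}-1)\,\mathrm dr',\qquad(\mathcal If)_t=\int_t^\infty P_{t,r}f_r\,\mathrm dr.$$

The heat estimate [20, Lemma 2.4], together with its proof, gives a constant $c_0>0$ for which the following holds.

**(e)** On block $j$, the operator $P_{t,t+u}$ has $L^\infty$ norm $\lesssim e^{-c_04^ju}$. Hence $\|\mathcal If\|_{\beta+2}\lesssim\|f\|_\beta$. On an annulus of size $2^j$, the operator $\nabla P_{t,t+u}$ is convolution with a kernel $k$ satisfying $\int(1+2^j|x|)|k(x)|\,\mathrm dx\lesssim2^je^{-c_04^ju}$.

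*Proof.* We have $\|c\|_{\alpha-1}\lesssim\eta$. Thus $U^l_q:=\partial_q\mathcal Ic^l$ satisfies $\|U^l_q\|_\alpha\lesssim\eta$.

**Step 1: the quadratic cancellation.** We claim that

$$\|U^l_q\odot c^q\|_{2\alpha-1}\lesssim\eta^2. \tag{8}$$

Fact (c) does not give this, because $2\alpha-1<0$.

Write $(\mathcal Ic)_t=(1-\mathcal L_t)^{-1}c_t+E_t$. The time regularity of $\delta$ and $D$ gives $\|\Delta_j(c_{t+u}-c_t)\|_\infty\lesssim\eta\,2^ju^\alpha$. Since $|\int_t^{t+u}D_r\,\mathrm dr-uD_t|\le Lu^2$, the operator $P_{t,t+u}-e^{u(\mathcal L_t-1)}$ has norm $\lesssim4^ju^2e^{-c_04^ju}$ on block $j$. Therefore

$$\|\Delta_jE_t\|_\infty\lesssim\eta\int_0^\infty e^{-c_04^ju}\big(2^ju^\alpha+4^ju^2\,2^{j(1-\alpha)}\big)\mathrm du\lesssim\eta\,2^{-j(1+2\alpha)}.$$

By (c), $\|\partial_qE^l\odot c^q\|_{3\alpha-1}\lesssim\eta^2$.

For the remaining part, fix $t$ and let $\psi=(1-\mathcal L_t)^{-1}\delta_t$. Then $\psi_j:=\Delta_j\psi$ satisfies $\|\psi_j\|_\infty\lesssim\eta\,2^{-j(2+\alpha)}$. Both factors are derivatives of this one function:

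$$\partial_q(1-\mathcal L_t)^{-1}c^l=\kappa_ld_l\,\partial_q\partial_l\psi,\qquad c^q=\kappa_qd_q\,\partial_q(1-\mathcal L_t)\psi.$$

It suffices to bound $\partial^{\mathbf a}\psi\odot\partial^{\mathbf b}\psi$ for multi-indices with $|\mathbf a|=2$ and $|\mathbf b|\in\{1,3\}$. By symmetry of the index set,

$$2\,\partial^{\mathbf a}\psi\odot\partial^{\mathbf b}\psi=\sum_{|j-j'|\le1}\big(\partial^{\mathbf a}\psi_j\,\partial^{\mathbf b}\psi_{j'}+\partial^{\mathbf b}\psi_j\,\partial^{\mathbf a}\psi_{j'}\big).$$

In each product, use the Leibniz rule to move all derivatives off $\psi_j$. Up to divergences, the products become $(-1)^{|\mathbf a|}\psi_j\partial^{\mathbf a+\mathbf b}\psi_{j'}$ and $(-1)^{|\mathbf b|}\psi_j\partial^{\mathbf a+\mathbf b}\psi_{j'}$. These cancel.

Each summand is therefore $\nabla\cdot G_{jj'}$, where $G_{jj'}$ is a finite sum of products of derivatives of $\psi_j$ and $\psi_{j'}$, of total order at most four. Bernstein's inequality gives $\|G_{jj'}\|_\infty\lesssim\eta^22^{-2j\alpha}$. Its spectrum lies in a ball of radius $O(2^j)$. By (a), $\|\sum G_{jj'}\|_{2\alpha}\lesssim\eta^2$, and taking the divergence proves Eq. 8.

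**Step 2: the structure of the solution.** Since $c$ is smooth, the Feynman–Kac formula gives a bounded solution of the equation in Eq. 3. Parabolic regularity makes it smooth and $C^1$ in time, so all norms below are finite.

Fix a component $i$ and let $F=\mathbf e_i+\nabla\chi^i$, where $\mathbf e_i$ is the coordinate vector. Then $\chi^i=\mathcal I(F\cdot c)$. Set

$$[F]=\|F\|_\alpha+\sup_{r\ne t}\frac{\|F_r-F_t\|_\infty}{|r-t|^{\alpha/2}},\qquad \Gamma=\Big\|\sum_qF_q\odot c^q\Big\|_{2\alpha-1}.$$

By (b), (e) and the equation,

$$\|\chi^i\|_{1+\alpha}+\|\partial_t\chi^i\|_{\alpha-1}\lesssim\|F\cdot c\|_{\alpha-1}\lesssim\eta[F]+\Gamma. \tag{9}$$

Since $\sum_j\min\{2^{-j\alpha},|r-t|\,2^{j(2-\alpha)}\}\lesssim|r-t|^{\alpha/2}$, it follows that

$$[F]\lesssim1+\eta[F]+\Gamma. \tag{10}$$

Next consider $\partial_q\mathcal I(F_l\prec c^l)-F_l\prec U^l_q$. With the kernel $k$ from (e), its $j$-th term is

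$$\int_0^\infty\!\!\int k(x)\,\big[(F_l)_{<j}(t+u,z-x)-(F_l)_{<j}(t,z)\big]\,\Delta_jc^l(t+u,z-x)\,\mathrm dx\,\mathrm du.$$

The bracket is $O\big([F](|x|^\alpha+u^{\alpha/2})\big)$, so this term is $O(\eta[F]\,2^{-2j\alpha})$. Its spectrum lies in an annulus of size $2^j$, so (a) applies. Also, $\|c^l\prec F_l\|_{2\alpha-1}\lesssim\eta[F]$ by (b). Together with (e), these bounds give

$$\partial_q\chi^i=\sum_lF_l\prec U^l_q+\vartheta_q,\qquad\|\vartheta_q\|_{2\alpha}\lesssim\eta[F]+\Gamma. \tag{11}$$

**Step 3: closing the estimate.** Substitute Eq. 11 into the definition of $\Gamma$. There are three contributions.

- The constant vector $\mathbf e_i$ contributes $1\odot c^i$, which has norm $O(\eta)$.
- By (d), $(F_l\prec U^l_q)\odot c^q$ differs from $F_l\,(U^l_q\odot c^q)$ by a term of norm $O(\eta^2[F])$. The product itself has $\|\cdot\|_{2\alpha-1}$ norm $O(\eta^2[F])$, by Eq. 8, (b) and (c).
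- By (c), $\vartheta_q\odot c^q$ has norm $O(\eta\|\vartheta_q\|_{2\alpha})$.

Each use of (c) or (d) here requires exactly $3\alpha>1$. We obtain

$$\Gamma\lesssim\eta+\eta^2[F]+\eta\Gamma.$$

For small $\eta_0$, this inequality and Eq. 10 give $[F]\lesssim1$ and $\Gamma\lesssim\eta$. Eq. 9 then yields $\|\chi\|_{1+\alpha}\lesssim\eta$. □

### B.3 Proof of Theorem 3.3 and Corollary 3.4

*Proof.* Since $\|\delta\|_{C^{\alpha'}}\le3\|\delta\|_{C^\alpha}$ for $\alpha'\le\alpha$, we may assume $\alpha<1/2$. Apply Lemma B.1 with $w=0$ and the field from Lemma 3.2. The residual equals $\chi$, so $\zeta=C\|\delta\|_{C^\alpha}$ is admissible after decreasing $\eta_0$. This proves the theorem.

For the corollary, $\|e\circ m\|_{C^\alpha}\le L\eta$. After decreasing $\eta_0$ again, the theorem couples the two actions at expected distance at most $C\eta$. The performance difference lemma [21] states that

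$$J(\hat\pi)-J(\pi)=\frac1{1-\gamma}\,\mathbb E_s\big[\mathbb E_{a\sim\hat\pi}Q^\pi(s,a)-\mathbb E_{a\sim\pi}Q^\pi(s,a)\big],$$

where $s$ follows the discounted state occupancy of $\hat\pi$. The bracket is at most $CL_Q\eta$ in absolute value. The last claim follows from $\min\{2\varepsilon,Gr\}\le(2\varepsilon)^{1-\alpha}(Gr)^\alpha$. □

### B.4 Proof of Lemma 3.5

*Proof.* Put $\varepsilon=(\ell/N)^{1/3}$, $c=D_tK\nabla\delta^\ell$ and $w=\varphi v/N$. We verify Lemma B.1 with $\zeta=O(\varepsilon)$.

Our fields have the form $\chi=\ell X(t,z,x)$, evaluated at $x=(z_1,z_2)/\ell$. The function $X$ will be periodic in $x$, and it and the derivatives we need will be $O(\varepsilon)$. Components other than the first two are zero.

Let $\mathcal L^x=d_1\partial_{x_1}^2+d_2\partial_{x_2}^2$ and $M=\operatorname{diag}(M_1,M_2)$, where $M_i=\kappa_id_i$. For $i=1,2$, the $i$-th component of $\partial_t\chi+\mathcal L_t\chi+(c\cdot\nabla)\chi+c$ is

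$$\ell^{-1}\big[\mathcal L^xX^i+\varepsilon\,M\nabla_xW\cdot(\mathbf e_i+\nabla_xX^i)\big]+O(\varepsilon). \tag{12}$$

Its other components are $O(\varepsilon)$. From now on $(t,z)$ are parameters.

**Stages without overlap.** If neither coordinate is active, take $X=0$. If only coordinate $i$ is active, set the other component to zero and take

$$X^i=\int_0^{x_i}\Big(\frac{e^{-\kappa_i\varepsilon W}}{\langle e^{-\kappa_i\varepsilon W}\rangle_i}-1\Big)\mathrm dx_i,$$

where $\langle\cdot\rangle_i$ averages over a period in $x_i$. This function is periodic and makes the bracket in Eq. 12 vanish.

**Stages with overlap.** Let $\langle\cdot\rangle$ be the average over both periods. Starting from $X_0=x_i$, define

$$f_r=M\nabla_xW\cdot\nabla_xX_{r-1},\qquad\mathcal L^xX_r=\langle f_r\rangle-f_r,\qquad\langle X_r\rangle=0.$$

For $r\ge1$ these are trigonometric polynomials. Take $X^i=\varepsilon X_1+\varepsilon^2X_2+\varepsilon^3X_3$. The bracket in Eq. 12 equals

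$$\varepsilon\langle f_1\rangle+\varepsilon^2\langle f_2\rangle+\varepsilon^3\langle f_3\rangle+\varepsilon^4f_4.$$

Since $\varepsilon^3/\ell=1/N$, it remains to show that $\langle f_1\rangle=\langle f_2\rangle=0$ and $\langle f_3\rangle=\varphi v^i$.

Let $i=1$. Write $W=\sum_kw_k\sin(k\cdot x)$ over the wave vectors $(1,1)$, $(1,-2)$ and $(-2,1)$. They sum to zero, and the product of their amplitudes is $\varphi$. With $\lambda_k=d_1k_1^2+d_2k_2^2$,

$$X_1=\sum_pw_p\frac{M_1p_1}{\lambda_p}\cos(p\cdot x),\qquad f_2=-\sum_{l,p}w_lw_p\,(l\cdot Mp)\frac{M_1p_1}{\lambda_p}\cos(l\cdot x)\sin(p\cdot x).$$

The function $f_1$ is a derivative and $f_2$ is odd, so both have mean zero.

The function $H=\sum_kw_k\frac{k\cdot Mk}{\lambda_k}\sin(k\cdot x)$ solves $\mathcal L^xH=\nabla_x\cdot(M\nabla_xW)$. Integration by parts gives

$$\langle f_3\rangle=-\langle X_2\,\mathcal L^xH\rangle=\langle Hf_2\rangle.$$

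The average of $\sin(k\cdot x)\cos(l\cdot x)\sin(p\cdot x)$ is $-1/4$ when $(k,l,p)$ is an ordering of the three wave vectors, and zero otherwise. Summing over the six orderings,

$$\langle f_3\rangle=\frac\varphi4\sum_{(k,l,p)}\frac{k\cdot Mk}{\lambda_k}\,(l\cdot Mp)\,\frac{M_1p_1}{\lambda_p}.$$

If $\kappa_1=0$, this is zero, as required. Otherwise put $\nu=d_2/d_1$ and $\mu=M_2/M_1$. The sum equals

$$\frac{M_1^3}{d_1^2}\cdot\frac{-2(1+\mu)^2(2-7\nu)+(1+4\mu)(\mu-2)(2-\nu)+(4+\mu)(1-2\mu)(2+5\nu)}{(1+\nu)(1+4\nu)(4+\nu)}.$$

The numerator expands to $36(\nu-\mu)$. Since $\mu=\nu\kappa_2/\kappa_1$, we get $\langle f_3\rangle=\varphi v^1$. Exchanging the two coordinates preserves the set of wave vectors, so the same calculation gives $\varphi v^2$ for $i=2$. □

### B.5 Proof of Theorem 3.6

*Proof.* Let $\delta=\sum_{r=1}^N\delta^{\ell_r}$, with $\ell_1\le1$ and $\ell_{r+1}\le\ell_r/2$. Then $\sup|\delta|\le C_\varphi N^{-1/3}$, and

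$$|\delta(z)-\delta(z')|\le C_\varphi N^{-1/3}\sum_r\ell_r^{1/3}\min\Big\{1,\frac{|z-z'|}{\ell_r}\Big\}\le C'_\varphi N^{-1/3}|z-z'|^{1/3}.$$

Fix $N$ so large that $\|\delta\|_{C^{1/3}}\le\eta$ for every such choice of scales.

Let $Z^{(r)}$ be the process with drift

$$b+D_tK\nabla\sum_{q\le r}\delta^{\ell_q}+\frac{N-r}{N}\,\varphi v.$$

Then $Z^{(0)}=\bar Z$ and $Z^{(N)}=Z^\delta$. Suppose $\ell_1,\dots,\ell_{r-1}$ have been chosen. The drift of $Z^{(r)}$ without its $r$-th ripple satisfies Assumption 3.1(ii), with a finite constant independent of $\ell_r$. By Lemma 3.5, $Z^{(r)}\to Z^{(r-1)}$ as $\ell_r\to0$. Choose $\ell_r$ so that their distance is at most $\eta/N$, and sum over $r$.

For the last assertion, take $\varphi=1$. If $\bar Z=Z^0$, subtracting their equations gives $\int_0^tv_r\,\mathrm dr=0$ for all $t$. Under the stated conditions, this contradicts Eq. 5. □

### B.6 Proof of Theorem 4.1 and Proposition 4.2

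*Proof of Theorem 4.1(ii).* On every overlapping stage, $v^1$ has the sign of $\kappa_1-\kappa_2$. Hence $\bar v=\int_0^Tv^1_t\,\mathrm dt\ne0$. Take the constant $\varphi=u/\bar v$. The ideal drift $b=(\kappa_1d_1,0)$ does not depend on position, so $\bar A_T=A^0_T+u$.

Repeat Appendix B.5, replacing each ripple by

$$\delta^\ell(a,y)-\mathbb E_{y'\sim\mathcal N(0,1)}\delta^\ell(a,y').$$

The resulting sum $e$ is value-neutral, and its Hölder norm at most doubles. The mean of $\sin((k_1a+k_2y')/\ell)$ is $e^{-k_2^2/(2\ell^2)}\sin(k_1a/\ell)$, and $k_2\ne0$ for all three waves. So the subtracted term has a gradient tending uniformly to zero. It adds $o(1)$ to the residual in Appendix B.4 and leaves each limit unchanged. □

*Proof of Theorem 4.1(i) and Proposition 4.2.* We may assume $\varepsilon:=\sup|e|\le1$. On each stage, the additional drift has the form $D_t\nabla\phi_t-\rho_t$, where

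$$|\phi|+|\partial_t\phi|+|\rho|\le C\varepsilon$$

and $\rho$ has zero frozen components. We check this in both settings.

- In Theorem 4.1(i), take $\rho=0$ and $\phi=\kappa e$, where $\kappa$ is the common weight of the active coordinates.
- In Proposition 4.2, the additional drift is zero when the action is frozen. Otherwise take $\phi_t=\kappa_1(\hat g_t-g)$ and $\rho=(0,d_2\partial_y\phi)$. Gaussian smoothing gives $|\partial_y\phi|+|\partial_y^2\phi|\le C\varepsilon$, and $\partial_t\phi=-d_2\partial_y^2\phi$.

Fix a stage $[t_0,t_1]$. Let $p_t$ be the ideal density and $w=b-D_t\nabla\log p$, so that $\partial_tp+\nabla\cdot(pw)=0$. Since $p_t$ is a nondegenerate Gaussian, $\int p|w|^2$ and $\int|\partial_tp|$ are bounded. The frozen components of $w$ vanish.

With $\omega=e^\phi$, the perturbed generator is

$$\mathcal GF=\frac1{\omega p}\nabla\cdot(\omega pD_t\nabla F)+(w-\rho)\cdot\nabla F.$$

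Let $h$ solve $\partial_th+\mathcal Gh=0$ with a smooth terminal value satisfying $|h_{t_1}|\le1$. Then $h$ is smooth and $|h|\le1$. For $F=h$ or $F=h^2$, integration by parts gives

$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}\int F\omega p={}&\int(\partial_tF+\mathcal GF)\,\omega p-\int p\,\big[(\omega-1)w-\omega\rho\big]\cdot\nabla F\\&+\int F\big[(\omega-1)\partial_tp+p\,\partial_t\omega\big].\end{aligned}\tag{13}$$

Let $\mathcal E=\int_{t_0}^{t_1}\!\int(\nabla h\cdot D_t\nabla h)\,\omega p$. By Cauchy–Schwarz, the time integral of the last two terms in Eq. 13 is at most $C\varepsilon(1+\sqrt{\mathcal E})$ in absolute value.

For $F=h^2$, the first term integrates to $2\mathcal E$. Thus $2\mathcal E\le C+C\sqrt{\mathcal E}$, and so $\mathcal E\le C$. For $F=h$, the first term vanishes. Since $|\omega-1|\le C\varepsilon$, we obtain

$$\Big|\int h_{t_1}p_{t_1}-\int h_{t_0}p_{t_0}\Big|\le C\varepsilon.$$

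The perturbed transition therefore carries $p_{t_0}$ to within total variation distance $C\varepsilon$ of $p_{t_1}$. Markov transitions contract this distance, so summing over the stages proves both claims. □
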